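# When Should the Weaker Link Come First? Link Order and Information Freshness in Adaptively Scheduled Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the order of the links in a relay line affects the optimal Age of Information (AoI). The links are independent memoryless erasure channels, the source generates updates at will, and a central scheduler has instantaneous feedback. For a two-hop half-duplex system with success probabilities $p<q$, the weaker link should come first. With that order, the relay can simulate any policy of the opposite order, so that the destination's age is no larger in any slot and the expected number of forwarding actions is multiplied by at most $p/q$. Without a resource constraint, the optimal average ages of the two orders differ by $(1-p/q)/\sqrt{pq}$, up to absolute constant factors. We also determine, for any number of hops, exactly which interference models and linear transmission costs guarantee that exchanging a link with its stronger upstream neighbor never hurts. In particular, if only the number of simultaneous transmissions is limited and costs are equal, sorting the links from weakest to strongest is optimal under every budget.

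**Index Terms.** Age of information, half-duplex relay, link ordering, interference, coupling.

## I. Introduction

The Age of Information (AoI) at a monitor is the time since its freshest update was generated [1]. When updates pass through relays, the age depends on how the links are scheduled. It also depends on a decision made before any scheduling takes place: where the relays stand, and hence which hop is the unreliable one.

### A. Background

Gu, Wang, Chen, Li and Vucetic [2] studied a half-duplex relay that either listens or forwards in each slot, subject to a budget on forwarding. They formulated a constrained Markov decision process in the relay's age and the age gain, and analyzed a double threshold relaying (DTR) policy. Tripathi, Talak and Modiano [3] treated multi-hop networks with general interference. They obtained the exact average age of stationary randomized policies and proposed adaptive heuristics. Both works take the link probabilities as given.

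The effect of order has mostly been examined in systems without a scheduler. Yates [4] showed that the average age of a line of memoryless preemptive servers does not depend on their order. The two-server peak age formulas of Sinha *et al.* [5] are also symmetric, and Miguelez *et al.* [6] gave numerical evidence of insensitivity for tandem M/M/1 queues. In classical queueing, Tembe and Wolff [7] found optimal orders for special service distributions. Weber [8] proved that exponential servers in tandem can be interchanged without altering the law of the departure process. Probabilistic proofs appear in [9], [10], and Petrov and Saenz [11] constructed couplings that exchange speeds in integrable particle systems.

### B. Motivation and Contributions

For a single relay without a budget, the order of the hops is irrelevant to the optimal average age if the relay is full-duplex. It is also irrelevant if the relay is half-duplex and follows a periodic timetable (Remark 1). The relay of [2], however, reacts to what it observes. This leads to three questions: *Does link order matter under optimal adaptive scheduling? If so, by how much? In which longer networks does the same ordering rule hold?* Our contributions are as follows.

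- We prove an interchange theorem. If the interference model lets an activation of link $i+1$ be moved to an idle link $i$, then the line with the weaker of the two links first can simulate every policy of the other line. The simulation is causal and never increases the destination's age.
- We prove a converse. This condition, together with link $i$ costing no more per use than link $i+1$, is necessary and sufficient for the exchange to be harmless for all success probabilities and budgets.
- For the two-hop half-duplex system without a budget, we determine the gain from the correct order up to absolute constant factors. It is positive whenever the links differ.

The closest idea we know is the interchange of exponential servers [8]–[11]. In particular, the ratio of the slow speed to the fast one governs the randomization in [11, Sec. 1.2], as $p/q$ does here. Keeping the conditional law of a hidden variable fixed is the intertwining method of Rogers and Pitman [12]. These results are equalities in law for uncontrolled systems. Our construction must follow an arbitrary adaptive policy, even when only one of the two links may be used in a slot, and it gives an inequality that can be strict.

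### C. Organization

Section II describes the model and Section III states the results. Sections IV–VI prove them, with supporting lemmas proved in the appendices. Section VII gives numerical examples and Section VIII concludes.

***Notation:*** $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. A $\mathrm{Ber}(p)$ variable equals $1$ with probability $p$ and $0$ otherwise. A $\mathrm{Geo}(p)$ variable is geometric on $\{1,2,\dots\}$ with mean $1/p$.

## II. System Model and Problem Formulation

### A. System Description

Node $0$ is the source and node $N\ge2$ is the destination. Link $j$ joins node $j-1$ to node $j$. A transmission on it takes one slot and succeeds with probability $p_j\in(0,1]$, independently across links and slots. Each node stores only its freshest packet. We write $\mathbf p=(p_1,\dots,p_N)$.

In slot $t$ the scheduler activates a set of links $W(t)\in\mathcal F$ and then learns their outcomes. The interference model $\mathcal F$ is any family of link sets that contains all singletons and is closed under taking subsets. Put $w_j(t)=\mathbf 1\{j\in W(t)\}$. Each use of link $j$ costs $c_j\ge0$. A policy may be randomized and may depend on the whole observed history.

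### B. Age of Information

Let $\sigma_j(t)$ be the timestamp held by node $j$ at the start of slot $t$, with $\sigma_0(t)=t$ and $\sigma_j(1)=-1$ for $j\ge1$. A success on link $j$ gives $\sigma_j(t+1)=\sigma_{j-1}(t)$. Otherwise $\sigma_j$ is unchanged. The age at node $j$ and the age gain of link $j$ are
$$a_j(t)=t-\sigma_j(t),\qquad g_j(t)=a_j(t)-a_{j-1}(t)\ge0 .$$

We use one published result [3, Th. 1]. If the sets $W(t)$ are i.i.d., independent of the channels, and contain link $j$ with probability $f_j>0$, then the average age at node $n$ is
$$\sum_{j\le n}\frac1{p_jf_j}.\tag{1}$$

### C. Optimization Problem Formulation

For a policy $\pi$, let
$$\Delta(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,a_N(t),\qquad C(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_jc_j\,\mathbb E\,w_j(t).$$
For a budget $\eta\in(0,\infty]$, define $\Delta^*(\mathbf p;\eta)=\inf\{\Delta(\pi):C(\pi)\le\eta\}$. We omit $\eta$ when it is infinite. We study how $\Delta^*$ changes when the entries of $\mathbf p$ are permuted while $\mathcal F$ and the costs stay fixed.

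The *two-hop system* has $N=2$, $\mathcal F=\{\emptyset,\{1\},\{2\}\}$ and $(c_1,c_2)=(0,1)$. This is the system of [2], since idling can always be replaced by listening.

We write $\langle X\rangle$ for the limit of $T^{-1}\sum_{t\le T}\mathbb EX(t)$ along a sequence of horizons on which the finitely many averages in the argument at hand all converge. Then $\langle a_N\rangle\le\Delta(\pi)$, and the sequence can be chosen to give equality for one designated policy.

**Lemma 1.** *Suppose $\Delta(\pi)<\infty$. Then $\mathbb E\,a_N(T)=o(T)$, so every nonnegative process bounded by a constant multiple of $a_N$ has zero average increment. Moreover,*
$$\langle g_jw_j\rangle=\frac1{p_j},\qquad \langle a_n\rangle=\sum_{j\le n}\Big(\frac1{p_j}+\langle g_j(1-w_j)\rangle\Big).\tag{2}$$

*Proof.* See Appendix A. ∎

We call $P=\sum_{j\le N}\langle g_j(1-w_j)\rangle$ the *penalty* of the policy.

## III. Main Results

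### A. Interchanging Adjacent Links

**Definition 1.** $\mathcal F$ is *shiftable at $i$* if, for every $S\in\mathcal F$ with $i+1\in S$ and $i\notin S$, the set $(S\setminus\{i+1\})\cup\{i\}$ also belongs to $\mathcal F$.

Throughout, $\mathbf p'$ is a line with $p'_i=q>p=p'_{i+1}$, and $\mathbf p$ is obtained by exchanging these two entries. Thus $\mathbf p$ has the weaker link first. Primed quantities refer to $\mathbf p'$, and $\theta=p/q$.

**Theorem 1.** *Let $\mathcal F$ be shiftable at $i$. For every policy $\pi'$ on $\mathbf p'$, there are a policy $\pi$ on $\mathbf p$ and a coupling of the two systems such that, for all $t$:*

- *(a) $a_j(t)\le a'_j(t)$ almost surely for every $j\ne i$, and in particular at the destination;*
- *(b) almost surely, $w_j=w'_j$ for $j\notin\{i,i+1\}$, $w_{i+1}\le w'_{i+1}$, and $w_i+w_{i+1}\le w'_i+w'_{i+1}$;*
- *(c) $\mathbb E\,w_{i+1}(t)\le\theta\,\mathbb E\,w'_{i+1}(t)$.*

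Because (a) holds on sample paths, it covers every nondecreasing age penalty and every age violation probability. For the two-hop system, (a) and (c) give
$$\Delta^*\Big(p,q;\frac pq\,\eta\Big)\le\Delta^*(q,p;\eta)\qquad\text{for all }p<q\text{ and }\eta>0.\tag{3}$$
The factor $p/q$ cannot be lowered (Section VII).

**Theorem 2.** *Fix $\mathcal F$, the costs and $1\le i<N$. The following are equivalent.*

- *(i) $\Delta^*(\mathbf p;\eta)\le\Delta^*(\mathbf p';\eta)$ for every $\mathbf p'$ with $p'_i>p'_{i+1}$ and every $\eta\in(0,\infty]$.*
- *(ii) $\mathcal F$ is shiftable at $i$ and $c_i\le c_{i+1}$.*

*If (ii) holds for every $i$, then for every budget, the increasing order of the success probabilities is best among all $N!$ orders, and the decreasing order is worst.*

Two standard models illustrate the criterion.

- If any $J$ links may be active at once, then $\mathcal F$ is shiftable at every $i$. The case $J=1$ is a single collision domain.
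- If distinct links $j,l$ conflict exactly when $|j-l|\le r$, then $\mathcal F$ is shiftable at $i$ exactly when $i\le r$, because the only obstruction is link $i-r$. On a long line limited only by half-duplex operation ($r=1$), the exchange is therefore always safe for the first pair of links and for no other pair.

### B. The Size of the Gain for Two Hops

**Theorem 3.** *In the two-hop system without a budget, for all $0<p<q\le1$,*
$$\frac1{40000}\cdot\frac{1-p/q}{\sqrt{pq}}\ \le\ \Delta^*(q,p)-\Delta^*(p,q)\ \le\ 5\cdot\frac{1-p/q}{\sqrt{pq}} .$$

The constants are not optimized. As an application, suppose the relay lies on the segment between source and destination, and the success probability of each hop is the same strictly decreasing function of its length. Without a budget, every position nearer the source is then strictly worse than its mirror image.

**Remark 1.** The asymmetry in Theorem 3 comes from adaptivity. The age exceeds $\ell$ exactly when the last $\ell$ slots contain no success on link 1 followed by a success on link 2. This description is invariant under reversing time and exchanging the links. Every periodic open-loop schedule on $(p,q)$ therefore has a reversed schedule on $(q,p)$ with the same average age. An adaptive policy cannot be reversed in this way.

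## IV. Proof of Theorem 1: Simulating the Opposite Order

The policy $\pi$ runs $\pi'$ on a virtual copy of $\mathbf p'$, whose outcomes it constructs from the actual ones. When the virtual node $i$ holds an undelivered packet, the actual node will hold one at least as fresh with probability $\theta$. If it does, it forwards when asked, which gives success probability $\theta q=p$. If it does not, it uses the slot to listen. This listening exactly restores the probability $\theta$ after a failure.

### A. Construction

Let $A,B\in\{0,1\}$ be the actual outcomes on links $i,i+1$ in a slot, and let $A',B'$ be the outcomes reported to $\pi'$. An inactive link has outcome $0$. All other links are activated as $\pi'$ requests, and their outcomes are reported unchanged.

The policy keeps two bits, both initially $0$.

- The bit $e$ becomes $1$ if $A'=1$, becomes $0$ if $(A',B')=(0,1)$, and is otherwise unchanged. By induction, $e=0$ implies $\sigma'_i=\sigma'_{i+1}$.
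- The flag $h$ certifies that the actual packet at node $i$ is at least as fresh as the virtual one. It is hidden from $\pi'$.

If $\pi'$ requests link $i+1$ while $e=0$, the request cannot change a virtual timestamp. We drop it and report an independent $\mathrm{Ber}(p)$ outcome. Let $V\subseteq\{i,i+1\}$ be the remaining request, and put $\kappa=(q-p)/(1-p)$. All coins below are independent.

1. **$V=\emptyset$.** Use neither link and keep $h$.
2. **$V=\{i\}$.** Use link $i$. If $A=1$, set $A'=1$ and $h\leftarrow1$. If $A=0$, draw $A'\sim\mathrm{Ber}(\kappa)$; set $h\leftarrow0$ if $A'=1$, and keep $h$ otherwise.
3. **$V=\{i+1\}$.** If $h=1$, use link $i+1$, and set $B'=B$ and $h\leftarrow1-B$. If $h=0$, use link $i$ instead, and set $B'=0$ and $h\leftarrow A$.
4. **$V=\{i,i+1\}$.** Use link $i$, and also use link $i+1$ if $h=1$. Set $B'=B$. If $A=1$, set $A'=1$ and $h\leftarrow1$. If $A=0$, there are three cases:
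   - if $B=1$, draw $A'\sim\mathrm{Ber}(\kappa)$ and set $h\leftarrow0$;
   - if $h=1$ and $B=0$, set $A'=0$ and keep $h=1$;
   - if $h=0$, draw $A'\sim\mathrm{Ber}(q)$ and keep $h=0$.

The actual set $W(t)$ is either a subset of $W'(t)$ or is obtained from it by moving $i+1$ to $i$. Hence $W(t)\in\mathcal F$, and (b) holds.

### B. Verification

Let $\mathcal G_t$ be the virtual history up to and including the choice of $W'(t)$.

**Lemma 2.** *For every $t$:*

- *(i) $\Pr\{h(t)=1\mid\mathcal G_t\}=\theta e(t)$;*
- *(ii) given $\mathcal G_t$, the reported outcomes on the links $j\in W'(t)$ are independent $\mathrm{Ber}(p'_j)$ variables;*
- *(iii) $\sigma_j(t)\ge\sigma'_j(t)$ for $j\ne i$, and $\sigma_i(t)\ge\sigma'_i(t)$ if $h(t)=1$.*

*Proof.* Statements (i) and (iii) hold at $t=1$. Assume they hold at $t$. Rules 3 and 4 are used only when $e=1$. Conditionally on $\mathcal G_t$, the rules give the following probabilities.

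| Rule | Report | Probability of the report | Jointly with $h(t+1)=1$ | $e(t+1)$ |
|---|---|---|---|---|
| 2 | $A'=1$ | $p+(1-p)\kappa=q$ | $p$ | $1$ |
| 2 | $A'=0$ | $1-q$ | $(1-q)\theta e$ | $e$ |
| 3 | $B'=1$ | $\theta q=p$ | $0$ | $0$ |
| 3 | $B'=0$ | $1-p$ | $\theta(1-q)+(1-\theta)p=\theta(1-p)$ | $1$ |
| 4 | $(A',B')=(1,1)$ | $qp$ | $p^2$ | $1$ |
| 4 | $(0,1)$ | $(1-q)p$ | $0$ | $0$ |
| 4 | $(1,0)$ | $p(1-p)+(1-\theta)(1-p)q=q(1-p)$ | $p(1-p)$ | $1$ |
| 4 | $(0,0)$ | $[\theta+(1-\theta)](1-q)(1-p)$ | $\theta(1-q)(1-p)$ | $1$ |

The other reported outcomes are independent of these variables, so the third column proves (ii). In every row, the fourth column is $\theta e(t+1)$ times the third, and Rule 1 changes nothing. The next virtual action depends only on the virtual history and the private randomness of $\pi'$. This proves (i) at $t+1$.

For (iii), recall that timestamps never decrease. A node $j\notin\{i,i+1\}$ has the same incoming outcome in both systems, and its predecessor is not node $i$, so its inequality persists. The virtual timestamp at node $i+1$ changes only if $h(t)=1$ and $B=1$. In that case
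$$\sigma_{i+1}(t+1)=\sigma_i(t)\ge\sigma'_i(t)=\sigma'_{i+1}(t+1).$$
Finally, suppose $h(t+1)=1$. If $A=1$, then
$$\sigma_i(t+1)=\sigma_{i-1}(t)\ge\sigma'_{i-1}(t)\ge\sigma'_i(t+1).$$
If $A=0$, the rules force $h(t)=1$ and $A'=0$, so neither timestamp at node $i$ changes. ∎

By (ii), the virtual system has the law of $\mathbf p'$ under $\pi'$. Statement (iii) gives (a). Since $w_{i+1}\le h\,w'_{i+1}$, statement (i) gives (c). This proves Theorem 1.

## V. Proof of Theorem 2: The Exact Condition

Assume (ii). We have
$$c_iw_i+c_{i+1}w_{i+1}=c_i(w_i+w_{i+1})+(c_{i+1}-c_i)w_{i+1},$$
so Theorem 1(b) gives $C(\pi)\le C(\pi')$. Theorem 1(a) then gives (i).

Every order can be reached from the decreasing order, and can reach the increasing order, by adjacent exchanges that move the weaker link upstream. This proves the last assertion of the theorem. It remains to show that both conditions in (ii) are necessary. Lemmas 3 and 4 are proved in Appendix B.

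### A. Necessity of Shiftability

Suppose $S\in\mathcal F$ contains $i+1$ but not $i$, and $U=(S\setminus\{i+1\})\cup\{i\}\notin\mathcal F$. Put $L=|S|=|U|\ge2$. Let $\mathbf p'$ equal $\varepsilon$ on $S$ and $1$ elsewhere. Then $\mathbf p$ equals $\varepsilon$ on $U$ and $1$ elsewhere. Take $\eta=\infty$.

On $\mathbf p'$, activate $S$ with probability $1-\sqrt\varepsilon$ and a uniformly chosen single link otherwise. By (1),
$$\Delta^*(\mathbf p')\le\frac L{\varepsilon(1-\sqrt\varepsilon)}+\frac{N^2}{\sqrt\varepsilon}=\frac L\varepsilon+O(\varepsilon^{-1/2}).\tag{4}$$

On $\mathbf p$, we compare with the system that ignores interference and activates every link in every slot, on the same channel realizations. We mark its quantities with $\circ$.

**Lemma 3.** *There is $b_L>0$, depending only on $L$, such that for $\varepsilon\le1/N$ and all large $t$,*
$$\mathbb E\min_{j\in U}g^\circ_j(t)\ge b_L\big(\lfloor1/\varepsilon\rfloor-N\big).$$

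Take any policy on $\mathbf p$ with finite average age and penalty $P$. Induction on $t$ gives $a_j\ge a_j^\circ$, and (1) and (2) give $\langle a_j-a^\circ_j\rangle\le P$. In every slot some link of $U$ is inactive, so
$$\sum_jg_j(1-w_j)\ \ge\ \min_{j\in U}g_j\ \ge\ \min_{j\in U}g_j^\circ-\sum_{j\in U}(a_{j-1}-a^\circ_{j-1}).$$
Averaging yields $(L+1)P\ge b_L(\lfloor1/\varepsilon\rfloor-N)$. By (2),
$$\Delta^*(\mathbf p)\ge\Big(L+\frac{b_L}{L+1}\Big)\frac1\varepsilon-O(1).$$
For small $\varepsilon$ this exceeds (4), so (i) fails.

### B. Necessity of the Cost Condition

**Lemma 4.** *If $\Gamma(\mathbf p)=\sum_jc_j/p_j>0$, then $\eta\,\Delta^*(\mathbf p;\eta)\to\Gamma(\mathbf p)/2$ as $\eta\to0$.*

If $c_i>c_{i+1}$, then $\Gamma(\mathbf p)-\Gamma(\mathbf p')=(c_i-c_{i+1})(1/p-1/q)>0$. Hence (i) fails for small $\eta$. This proves Theorem 2.

## VI. Proof of Theorem 3: The Two-Hop Gap

As in [2], write $k=g_1$ for the relay's age, $d=g_2$ for the age gain, and $w=w_2$. Put
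$$M=\frac1p+\frac1q,\qquad G=\Delta^*(q,p)-\Delta^*(p,q).$$

Call a policy *regular* if it never idles and forwards only when $d>0$. It suffices to consider regular policies. Indeed, one can simulate any policy and listen whenever it idles or forwards with zero gain. No timestamp becomes smaller. A positive simulated gain means that a reception has occurred since the last delivery, so the actual gain is then positive too. For a regular policy,
$$P=\langle kw+d(1-w)\rangle,\qquad\langle a_2\rangle=M+P .$$
The lemmas of this section are proved in Appendix C.

### A. Upper Bound

**Lemma 5.** *For $p\le q$,*
$$\Delta^*(p,q)\le M+\frac p{q(p+q)}\le M+\frac1{2q},\tag{5}$$
$$\Delta^*(q,p)\le M+\frac5{2\sqrt{pq}},\tag{6}$$
$$\Delta^*(p,p)\le\Delta^*(q,q)/\theta.\tag{7}$$

Since $\Delta^*(p,q)\ge M$, (6) proves the upper bound when $\theta\le1/2$.

A better link can simulate a worse one by reporting some successes as failures, so $\Delta^*$ is nonincreasing in each probability. By (7), and by (5) with both probabilities equal to $q$,
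$$G\le\Delta^*(p,p)-\Delta^*(q,q)\le\Big(\frac1\theta-1\Big)\frac5{2q}=\frac5{2\sqrt\theta}\cdot\frac{1-\theta}{\sqrt{pq}}.$$
This proves the upper bound when $\theta\ge1/2$.

### B. Lower Bound

Fix a regular policy $\pi'$ on $(q,p)$ with finite average age. From now on $k,d,w$ and $P$ refer to it. Let $n(t)$ be one plus the number of earlier forwarding attempts on its stored packet. For an integer $m\ge1$, put
$$R_m=\langle(n-m)^+w\rangle,\qquad\rho=\frac{1-q}{1-p}.$$
The next two lemmas give a dichotomy. If $\pi'$ retransmits often, the simulation delivers fresher packets. If it seldom retransmits, its own penalty is large.

**Lemma 6.** *Under the coupling of Section IV, $\langle a'_2-a_2\rangle\ge(1-\rho^m)R_m$.*

**Lemma 7.** *Let $\gamma,\mu\ge0$, $X\sim\mathrm{Geo}(q)$ and $Y=\gamma+\theta(X+1)$. If*
$$\frac{1+1/q-\gamma}q\ \ge\ \sum_{n\ge1}(1-p)^{n-1}\,\mathbb E\big(Y-n-\mu(n-m)^+\big)^+,\tag{8}$$
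*then $P+\mu R_m\ge\gamma$.*

A separate bound handles very unequal links.

**Lemma 8.** *$P+1/q\ge1/\sqrt{24pq}$.*

We apply Lemma 7 with
$$m=\Big\lceil\frac1{16q}\Big\rceil,\qquad\epsilon=\frac{1-p}{16},\qquad\gamma=\frac{1/2+\epsilon}q,\qquad\mu=15 .$$
Each term of (8) with $n\le m$ is at most $\mathbb E(Y-1)^+\le\gamma+\theta/q$. The terms with $n>m$ total at most $(1-p)\mathbb EY^2/(2\mu)$, and
$$q^2\,\mathbb EY^2\le\mathbb E\big(\tfrac9{16}+q+qX\big)^2=\big(\tfrac{25}{16}+q\big)^2+1-q<7 .$$
After multiplication by $q^2$, condition (8) therefore follows from
$$q+\tfrac12-\epsilon-mq\big(\tfrac12+\epsilon+\theta\big)\ \ge\ \tfrac7{30}(1-p).$$
If $m=1$, the left side is $(1+q)(\frac12-\epsilon)-p\ge\frac38(1-p)$. If $m\ge2$, then $q<\frac1{16}$ and $mq<\frac18$, so the left side is at least $\frac7{16}-\frac{25}{128}>\frac7{30}$. Thus (8) holds.

Put $G'=\Delta(\pi')-\Delta^*(p,q)$ and $\beta=1-\rho^m\in(0,1]$. Choose the horizons so that $\langle a_2\rangle=\Delta(\pi)$ for the simulating policy $\pi$. Lemma 6, and Lemma 7 with (5), give respectively
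$$G'\ge\beta R_m,\qquad G'\ge P-\frac1{2q}\ge\frac{1-p}{16q}-15R_m .$$
Multiplying these by $15$ and by $\beta$ and adding, we obtain $16G'\ge\beta(1-p)/(16q)$.

If $m=1$, then $q\ge\frac1{16}$ and $\beta(1-p)=q-p\ge(1-\theta)/16$. If $m\ge2$, then $1-p\ge\frac{15}{16}$, and $\rho\le e^{-(q-p)}$ gives
$$\beta\ge1-e^{-(1-\theta)/16}\ge\frac{1-\theta}{17}.$$
In both cases $\beta(1-p)\ge(1-\theta)/19$. We now take the infimum over $\pi'$, both in this estimate and in Lemma 8 combined with (5), to get
$$G\ge\frac{1-\theta}{5000\,q},\qquad G\ge\frac1{5\sqrt{pq}}-\frac3{2q}.$$
Multiplying the second inequality by $1-\theta$ and using the first gives
$$G\ge(1-\theta)G\ge\frac{1-\theta}{5\sqrt{pq}}-7500\,G .$$
Since $5\cdot7501<40000$, Theorem 3 follows.

## VII. Numerical Results

For specific parameters, the lemmas certify much larger gaps than the uniform constant of Theorem 3. Take $q=1$ and $p\le1/2$. With $\mu=0$ and $\gamma=3/2-p$, we have $Y=3/2+p\le2$, and both sides of (8) equal $1/2+p$. Lemma 7 and (5) then give
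$$\Delta^*(1,p)\ge\frac1p+\frac52-p,\qquad\Delta^*(p,1)\le\frac1p+1+\frac p{1+p}.$$

| $p$ | Weaker link first, at most | Stronger link first, at least |
|---|---|---|
| $1/2$ | $10/3$ | $4$ |
| $1/3$ | $17/4$ | $31/6$ |
| $1/4$ | $26/5$ | $25/4$ |

In each row, the wrong order raises the optimal average age by at least 20%.

A tight forwarding budget can enlarge the effect. By Lemma 4, $\eta\,\Delta^*(p,q;\eta)\to1/(2q)$ and $\eta\,\Delta^*(q,p;\eta)\to1/(2p)$ as $\eta\to0$. The ratio of the two optima thus tends to $q/p$, and the factor $p/q$ in (3) is best possible.

## VIII. Conclusions

Under adaptive scheduling, a two-hop half-duplex system with independent erasures should have its weaker hop first. Without a budget, the gain is of order $(1-p/q)/\sqrt{pq}$. On longer lines, moving a weaker link one step upstream is always harmless exactly when the interference model is shiftable there and the upstream position costs no more. When these conditions fail, our results show that some such exchange hurts, but they do not identify the best order.

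## Appendix A: Proof of Lemma 1

The age grows by at most one per slot, and $a_N(T)\le T+1$. Hence $\sum_{t\le T}a_N(t)\ge a_N(T)^2/2-1$. A finite average age therefore gives $\mathbb E\,a_N(T)=O(\sqrt T)$, and the statement on increments follows by telescoping.

Next, $\mathbb E[a_j(t+1)-a_j(t)]=1-p_j\mathbb E[g_j(t)w_j(t)]$, which gives the first identity in (2). The second follows from $a_n=\sum_{j\le n}g_j$. ∎

## Appendix B: Proof of Lemmas in Section V

### A. Proof of Lemma 3

Write $U=\{j_1<\dots<j_L\}$ and $H=\lfloor1/\varepsilon\rfloor\ge N$. Call a block of $H$ slots *silent* if no link of $U$ succeeds in it. Say it has *type $l$* if link $j_l$ succeeds exactly once and no other link of $U$ succeeds. Since $\varepsilon\le1/2$, each of these events has probability at least $\frac124^{-L}$.

Consider the $L(L-1)+1$ blocks immediately before slot $t$. Require that they alternate between silent and typed, beginning and ending with a silent block, and that the types form the $L-1$ rounds
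$$(1,2,\dots,L-1),\ (1,2,\dots,L-2),\ \dots,\ (1).$$
This has probability at least $b_L=(\frac124^{-L})^{L(L-1)+1}$.

Each silent block lets a packet cross all perfect links up to the next link of $U$. Let $s_r$ be the slot in which link $j_1$ succeeds in round $r$. The packet sent then has timestamp $s_r-j_1+1$. At time $t$, for each $1\le l<L$, nodes $j_l,\dots,j_{l+1}-1$ hold the packet of round $L-l$. Therefore
$$g^\circ_{j_1}(t)=t-s_{L-1}\ge H,\qquad g^\circ_{j_l}(t)=s_{L-l+1}-s_{L-l}\ge H\quad(1<l<L).$$
Node $j_L$ has received nothing since the first block began, so $g^\circ_{j_L}(t)\ge H-N$. ∎

### B. Proof of Lemma 4

Let $V_T$ count the changes of $\sigma_N$ in the first $T$ slots. Each new timestamp at the destination requires its own success on every link, so $\mathbb EV_T\le p_j\sum_{t\le T}\mathbb Ew_j(t)$. Multiplying by $c_j/p_j$ and summing over $j$ gives $\Gamma\,\mathbb EV_T\le(\eta+o(1))T$ for every policy within the budget.

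The $T$ slots split into at most $V_T+1$ runs of constant $\sigma_N$, and a run of length $\ell$ has total age at least $\ell^2/2$. By the Cauchy–Schwarz and Jensen inequalities, the expected total age is at least $T^2/(2\mathbb EV_T+2)$. Hence $\Delta^*\ge\Gamma/(2\eta)$.

Conversely, use links $1,\dots,N$ in turn, each until it succeeds, then idle for $\lceil\Gamma/\eta\rceil$ slots, and repeat. A cycle has mean cost $\Gamma$, so the budget is met. Its active part has a finite second moment that does not depend on $\eta$. The renewal-reward theorem gives average age $\Gamma/(2\eta)+O(1)$. ∎

## Appendix C: Proof of Lemmas in Section VI

### A. Proof of Lemma 5

The first two bounds use DTR policies of [2] with $\delta_2=2$. Under both, the times between deliveries are i.i.d. with finite second moment, and the average age is finite.

For (5), listen until a success and then forward until a success. Then $d(1-w)=0$ in every slot. A cycle has mean length $M$, and its expected sum of $kw$ is $\mathbb E[Z(Z+1)/2]=1/q^2$, where $Z\sim\mathrm{Geo}(q)$. Thus $P=1/(q^2M)=p/(q(p+q))$.

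For (6), forward on $(q,p)$ exactly when $d>0$ and $k\le\tau$, where $\tau=\lceil1/\sqrt{pq}\rceil$. Then $\langle kw\rangle\le\tau$. Put $y_l=\langle d\,\mathbf 1\{k=l\}\rangle$. We have $y_{l+1}=(1-p)y_l$ for $l\le\tau$, and $\sum_{l\le\tau}y_l=\langle dw\rangle=1/p$. Hence $y_{\tau+1}\le1/(p\tau)$.

The zero average increment of $d\,\mathbf 1\{k>\tau\}$ gives $q\langle d(1-w)\rangle=y_{\tau+1}$. Since $1\le\tau\sqrt{pq}\le2$,
$$P\le\tau+\frac1{pq\tau}\le\frac5{2\sqrt{pq}}.$$

For (7), assume $p<q$. On $(p,p)$, simulate a regular policy for $(q,q)$ by repeating each of its actions until a *marked* slot, whose outcome is then reported. Every success is marked, and each failure is marked independently with probability $\theta(1-q)/(1-p)$. A slot is thus marked with probability $\theta$, and a marked slot is a success with probability $q$. The durations $Z_l$ of the virtual steps are i.i.d. $\mathrm{Geo}(\theta)$ and independent of the virtual trajectory.

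Let $\alpha_l$ be the virtual age in step $l$. The actual age in the $s$-th slot of that step is at most $s+Z_{l-1}+\dots+Z_{l-\alpha_l+1}$, where $Z_0$ is an extra independent copy. The expected total age over the step is therefore at most
$$\frac1{\theta^2}+\frac{\mathbb E\alpha_l-1}{\theta^2}=\frac{\mathbb E\alpha_l}{\theta^2}.$$
For any $\delta>0$, the first $\lceil(\theta+\delta)T\rceil$ steps cover $T$ slots except with exponentially small probability, and ages in those slots are at most $T+1$. The actual average age is thus at most $(\theta+\delta)/\theta^2$ times the virtual one. Let $\delta\to0$. ∎

### B. Proof of Lemma 6

Only Rules 2 and 3 occur, and the two systems deliver in the same slots. Thus $b=a'_2-a_2=\sigma_2-\sigma'_2\ge0$ changes only at deliveries.

Let $\mathcal H_t$ consist of $\mathcal G_t$ together with the actual history through the latest delivery. Then $b(t)$ is $\mathcal H_t$-measurable. A delivery leaves $e=h=0$, so the induction of Lemma 2 restarts there. Parts (i) and (ii) of that lemma therefore also hold given $\mathcal H_t$.

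When $h=1$, let $v$ be the number of failed actual attempts on the flagged packet. We claim that, on $\{e(t)=1\}$,
$$\Pr\{h=1,\ v\ge l\mid\mathcal H_t\}=\theta\rho^l,\qquad0\le l<n(t).\tag{9}$$
The case $l=0$ is Lemma 2(i), and it is the only case just after a virtual reception. A failed virtual listening slot is independent of $(h,v)$ and leaves both unchanged. After a failed virtual forwarding attempt, the event in (9) with $l\ge1$ holds exactly when it held for $l-1$ and the actual attempt failed. Conditioning on the virtual failure gives the factor $(1-q)/(1-p)=\rho$. This proves (9).

The flagged packet is sent in every virtual attempt after it is received. If a delivery occurs with $n>m$ and $v<m$, the flagged packet was therefore received during virtual attempt number $n-1-v\ge n-m$. Its timestamp then exceeds the virtual one by at least $n-m$. By (9),
$$\mathbb E[b(t+1)B'\mid\mathcal H_t]\ge\theta(1-\rho^m)\,q\,(n-m)^+w=p(1-\rho^m)(n-m)^+w .$$
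Also, $\mathbb E[b(t)B'\mid\mathcal H_t]\le p\,b(t)$. The zero average increment of $b$ gives $\langle b(t+1)B'\rangle=\langle b(t)B'\rangle$, and the lemma follows. ∎

### C. Proof of Lemma 7

Let $X_l$ be the number of listening slots after reception $l-1$, up to and including reception $l$. Here reception $0$ means the start of the process. Give packet $l$ the label $X_l+1$. Let $D(t)$ be the label of the stored packet if $d(t)>0$, and let $D(t)=0$ otherwise.

We first check that $D\le d$. The gain of packet $l$ is the value of $k+d$ in the slot in which it is received, and $k\ge X_l$ in that slot. If the preceding packet was delivered, a forwarding slot has also elapsed, so $k\ge X_l+1$. If it was not delivered, then $d\ge1$. For the first packet, $k=X_1+1$ by the initial condition.

Put $u=\langle w\rangle$. Packets are received at rate $q(1-u)$. The sum of their labels up to time $T$ equals the number of receptions plus the number of listening slots, up to an error of at most $k(T+1)$. The zero average increment of $D$ thus gives
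$$(1+q)(1-u)=q\langle D(1-w)\rangle+p\langle Dw\rangle .$$
Define $\varphi(n,D)=(\gamma+\theta D-n-\mu(n-m)^+)^+$. Using $k\ge n$ and $d\ge D$, we obtain
$$P+\mu R_m-\gamma\ \ge\ (1+1/q-\gamma)(1-u)-\langle\varphi(n,D)\,w\rangle.\tag{10}$$

The variable $X_l$ is $\mathrm{Geo}(q)$ and independent of the history through reception $l-1$. Given the history through reception $l$, packet $l$ is attempted at least $n$ times with probability at most $(1-p)^{n-1}$. It can be attempted by time $T$ only if reception $l-1$ has occurred by then. The expected number of such indices $l$ is $1+q\sum_{t\le T}\mathbb E(1-w(t))$. Summing over them gives
$$\langle\varphi(n,D)\,w\rangle\le q(1-u)\sum_{n\ge1}(1-p)^{n-1}\mathbb E\varphi(n,X+1).$$
By (8), the right side of (10) is nonnegative. ∎

### D. Proof of Lemma 8

Put $K=P+1/q$ and $\tau=\lfloor2K\rfloor$. By (2), $\langle k\rangle\le K$, so Markov's inequality gives $\langle\mathbf 1\{k\le\tau\}\rangle\ge1/2$.

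The process $\min\{k-1,\tau\}\,d$ becomes $0$ after a success on either link and becomes $\min\{k,\tau\}\,d$ after a failure. Its average increment is zero, and $p\langle dw\rangle=1$. Hence
$$\langle d\,\mathbf 1\{k\le\tau\}\rangle=\big\langle(q(1-w)+pw)\min\{k,\tau\}\,d\big\rangle\le\tau(qP+1)\le2qK^2 .$$
Since $qK\ge1$, it follows that $\langle(k+d)\mathbf 1\{k\le\tau\}\rangle\le3qK^2$.

For $t>x$, the event $k(t)+d(t)\le x$ requires a delivery in the preceding $\lfloor x\rfloor$ slots, so its probability is at most $px$. Therefore
$$\langle(k+d)\mathbf 1\{k\le\tau\}\rangle\ge\int_0^{1/(2p)}\Big(\frac12-px\Big)\,\mathrm dx=\frac1{8p}.$$
The two bounds give $K^2\ge1/(24pq)$. ∎
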